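# A SHORT PROOF OF LOCAL IDEALNESS FOR PIECEWISE POLYHEDRAL RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Richard, and Tawarmalani gave a polynomially sized mixed-integer formulation for piecewise polyhedral relaxations of multilinear problems over arbitrary hyper-rectangular partitions. Their main theorem says that it is locally ideal: with one partition and no side constraints, its LP relaxation has no fractional extreme point. We prove this by summing the constraints over the level sets of a linear objective. No circulation theorem, earlier convex hull description, or gluing of polytopes is needed. We also determine the set being modeled. It lies between the multilinear problem and its function-by-function relaxation, equals the latter for a single function, and can otherwise be strictly smaller. For regular partitions with common discretization points, we obtain short proofs of the companion results on local idealness and linking constraints.

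**Key words.** Multilinear optimization, Ideal formulations, Non-regular partitions, Level sets

**AMS subject classifications.** 90C11, 90C26, 90C57

## 1. Introduction.

This paper concerns relaxations of the problem

$$
\begin{aligned}
&\text{(1.1a)} &\max\ \ & c_z^\intercal z+c_w^\intercal w\\
&\text{(1.1b)} &\text{s.t.}\ \ & A_z z+A_w w\le b,\\
&\text{(1.1c)} && w_j=f_j(z_{I_j}), \qquad \forall j\in[n_w],\\
&\text{(1.1d)} && z\in\mathcal Z.
\end{aligned}
$$

Here $[a]:=\{1,\dots,a\}$, each $f_j$ is multilinear in the variables indexed by $I_j\subseteq[n]$, and (1.1b) consists of $n_A$ *side constraints*. The domain $\mathcal Z\subseteq\mathbb R^n$ is a *box*, *i.e.*, a product of compact intervals of positive length. A subscript $J\subseteq[n]$ denotes projection onto the coordinates in $J$. We write $\Delta^E$ for the simplex of probability vectors indexed by a finite set $E$, $\Delta^m$ for $\Delta^{[m]}$, and $\Delta^m_{0,1}$ for its vertex set.

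A *hyper-rectangular partition (HP)* of a box is a finite cover by sub-boxes with disjoint interiors. It is *regular* (an *RHP*) if it is a product of partitions of the axes. As in [5], we are given an HP $\{Q_{t,i}\}_{i\in[L_t]}$ of $\mathcal Z_{J_t}$ for each $t\in[n_Q]$, and a surjection $\sigma:[n_w]\to[n_Q]$ with $I_j=J_{\sigma(j)}$. Variables that lie in no $J_t$ play no role, so we assume there are none. The *individual relaxation* of (1.1) replaces (1.1c) and (1.1d) with

$$
(z_{I_j},w_j)\in\bigcup_{i\in[L_{\sigma(j)}]}\operatorname{conv}\{(p,f_j(p))\mid p\in Q_{\sigma(j),i}\},\qquad\forall j\in[n_w]. \tag{1.2}
$$

Let $\bar{\mathcal Z}_t:=\bigcup_i\operatorname{vert}Q_{t,i}$ and $N:=\max_t|\bar{\mathcal Z}_t|$. Let $d_{v,1}<\dots<d_{v,D_v}$ be the values of $z_v$ that occur at these vertices, over all HPs, and let $\delta_{v,k}:=[d_{v,k},d_{v,k+1}]$. A *cell* is a box $C=\prod_{v\in[n]}\delta_{v,k_v}$. Each $Q_{t,i}$ is a union of projected cells, so exactly one box of the $t^{\text{th}}$ HP contains $C_{J_t}$. We call it $Q_t(C)$. Let $w^t$ and $f^t$ collect the $w_j$ and $f_j$ with $\sigma(j)=t$. We denote by $\mathcal R$ the set of all $(z,w)$ that satisfy (1.1b) and, for some cell $C$,

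$$
(z_{J_t},w^t)\in\operatorname{conv}\{(p,f^t(p))\mid p\in\operatorname{vert}Q_t(C)\},\qquad\forall t\in[n_Q]. \tag{1.3}
$$

A mixed-integer linear programming (MILP) formulation is *ideal* if all extreme points of its LP relaxation meet the integrality requirements. It is *locally ideal* if it is ideal when $n_Q=1$ and the side constraints are left out.

Kim, Richard, and Tawarmalani [5, Theorem 3.3] showed that their formulation (IPPR2) is locally ideal and polynomially sized for arbitrary HPs. Their proof cuts the formulation in two. One part is integral by a convex hull description derived from Hoffman's circulation theorem [4]. The other is integral by [6, Theorem 3], on facial decompositions of a product of simplices. The parts are then glued along a common simplex [9, 6]. Related ideal formulations are known for piecewise linear functions [12] and for a single decision tree [1].

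Two points in the statement of [5] need care. First, side constraints are not explicitly excluded there, but they must be (Remark 2.4). Second, (IPPR2) is called a formulation for (1.2), whereas the set it models is $\mathcal R$. This is (1.2) with functions on the same HP convexified together and with boxes chosen consistently on boundaries. Example 1 shows that literal equality with (1.2) can fail.

Our contribution is a direct proof of this theorem (Lemma 2.1 and Theorem 2.2). The only polyhedral fact it uses, beyond the definitions, is that an extreme point of a polytope is the unique minimizer of some linear function. Section 3 treats the results of [5] on RHPs.

The ingredients are classical. Inequality (2.2) below is Dempster's lower-expectation bound [3], a case of Choquet integration [2]. Passing from connected sets to all sets is familiar in the theory of random sets [7]. Certifying idealness by comparing optimal values of linear functions is also standard; see [11]. To our knowledge, these ideas have not previously been combined to prove the theorem of [5].

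## 2. MILP Formulations Over General HPs.

We prove an integrality lemma in section 2.1 and observe in section 2.2 that it describes the LP relaxation of (IPPR2). Section 2.3 compares $\mathcal R$ with (1.1) and (1.2).

### 2.1. Interval Constraints Over a Product of Simplices.

An *interval* of $[m]$ is a nonempty set of consecutive integers in $[m]$.

**LEMMA 2.1.** *Let $E$ be a nonempty finite set, and let $K_{e,v}$ be an interval of $[m_v]$ for all $e\in E$ and $v\in[n]$. Let $P$ be the polytope of all $(h,x)\in\Delta^E\times\prod_{v\in[n]}\Delta^{m_v}$ such that*

$$
\sum_{e:\,K_{e,v}\subseteq K}h_e\ \le\ \sum_{k\in K}x_{v,k} \tag{2.1}
$$

*for all $v\in[n]$ and all intervals $K$ of $[m_v]$. Then every extreme point of $P$ is binary.*

*Proof.* Inequality (2.1) holds on $P$ for every subset $K\subseteq[m_v]$. To see this, add it over the maximal intervals of $K$, noting that each $K_{e,v}\subseteq K$ lies in exactly one of them.

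An extreme point $(h,x)$ is the unique minimizer over $P$ of some function $\sum_e a_eh_e+\sum_{v,k}c_{v,k}x_{v,k}$. Since each $x_v$ sums to one, we may assume $c\ge0$. Let $\gamma_{e,v}:=\min_{k\in K_{e,v}}c_{v,k}$. Applying (2.1) to the level sets $K=\{k\mid c_{v,k}>s\}$ gives

$$
\sum_kc_{v,k}x_{v,k}=\int_0^\infty\sum_{k:\,c_{v,k}>s}x_{v,k}\,ds\ \ge\ \int_0^\infty\sum_{e:\,\gamma_{e,v}>s}h_e\,ds=\sum_e\gamma_{e,v}h_e. \tag{2.2}
$$

The objective value of $(h,x)$ is therefore at least $\sum_eh_e(a_e+\sum_v\gamma_{e,v})$, and hence at least $a_{e^*}+\sum_v\gamma_{e^*,v}$ for some $e^*\in E$.

For each $v$, choose $k_v\in K_{e^*,v}$ attaining $\gamma_{e^*,v}$. The binary point that selects $e^*,k_1,\dots,k_n$ has exactly this objective value. It lies in $P$ because $K_{e^*,v}\subseteq K$ implies $k_v\in K$. By uniqueness, it is $(h,x)$. ∎

### 2.2. A Locally Ideal MILP Formulation.

We next recall (IPPR2) from [5, (3.6)]. Binary variable $x_{v,k}$ selects $\delta_{v,k}$, variable $y_{t,i}$ selects $Q_{t,i}$, and $\lambda^t_p$ is the weight of vertex $p$. Variable $h_{t,p,i}$, defined for $(p,i)\in E_t:=\{(p,i)\mid p\in\operatorname{vert}Q_{t,i}\}$, is the part of that weight assigned to $Q_{t,i}$. For $v\in J_t$, let

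$$K_{t,i,v}:=\{k\mid\delta_{v,k}\subseteq\operatorname{proj}_{z_v}Q_{t,i}\},$$

which is an interval of $[D_v-1]$. The formulation maximizes (1.1a) subject to (1.1b) and, for all $t\in[n_Q]$,

$$
\begin{aligned}
&\text{(2.3a)} && (z_{J_t},w^t)=\sum_{p\in\bar{\mathcal Z}_t}(p,f^t(p))\,\lambda^t_p,\\
&\text{(2.3b)} && \lambda^t_p=\sum_{i:\,(p,i)\in E_t}h_{t,p,i}, && \forall p\in\bar{\mathcal Z}_t,\\
&\text{(2.3c)} && y_{t,i}=\sum_{p:\,(p,i)\in E_t}h_{t,p,i}, && \forall i\in[L_t],\\
&\text{(2.3d)} && \sum_{i:\,K_{t,i,v}\subseteq K}y_{t,i}\le\sum_{k\in K}x_{v,k}, && \forall v\in J_t,\ \forall\text{ intervals }K\text{ of }[D_v-1],\\
&\text{(2.3e)} && h_t\ge0,\quad\lambda^t\in\Delta^{\bar{\mathcal Z}_t},\quad y_t\in\Delta^{L_t},\\
&\text{(2.3f)} && x_v\in\Delta_{0,1}^{D_v-1}, && \forall v\in[n].
\end{aligned}
$$

In [5], (2.3d) is also listed for $v\notin J_t$, where the boxes span the whole axis and the constraint is redundant.

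**THEOREM 2.2.** *For arbitrary HPs, the following hold.*

(i) *(IPPR2) is locally ideal: if $n_Q=1$ and (1.1b) is left out, then $x$ and $y$ are binary at every extreme point of its LP relaxation.*

(ii) *The projection of its feasible set onto $(z,w)$ is $\mathcal R$.*

(iii) *It has $O(n_A+n\,n_w^3N^2)$ variables and constraints.*

*Proof.* (i) Equations (2.3a)–(2.3c) express $z,w,\lambda,y$ as linear functions of $h$. After substitution, (2.3e) says that $h\in\Delta^{E_1}$, and (2.3d) becomes (2.1) with $K_{(p,i),v}:=K_{1,i,v}$. The LP relaxation is thus the graph of a linear map over the polytope $P$ of Lemma 2.1, so its extreme points are the lifts of those of $P$. At these points $h$ and $x$ are binary, and hence so is $y$.

(ii) Fix a binary $x$, and let $C=\prod_v\delta_{v,k_v}$ be the cell it selects. If $y_{t,i}>0$, then (2.3d) with $K=K_{t,i,v}$ gives $k_v\in K_{t,i,v}$ for all $v\in J_t$, so $Q_{t,i}=Q_t(C)$. Hence $y_t$ must be the unit vector of $Q_t(C)$. This vector does satisfy (2.3d), since $K_{t,i,v}\subseteq K$ then implies $k_v\in K$. With this $y_t$, constraints (2.3b), (2.3c), and (2.3e) allow exactly the probability vectors $\lambda^t$ supported on $\operatorname{vert}Q_t(C)$. Then (2.3a) is (1.3).

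(iii) Two boxes with the same lower corner share interior points, so $L_t\le N$ and $|E_t|\le N^2$. Also, $n_Q\le n_w$ and $D_v\le n_wN$. There are thus at most $n_w\,n\,(n_wN)^2$ constraints (2.3d), and all other counts except $n_A$ are of no larger order. ∎

### 2.3. Relation to the Individual Relaxation.

The comparison rests on the familiar fact that multilinear functions on a box are convexified by their vertex values [8]. We include its short proof.

**PROPOSITION 2.3.** *The set $\mathcal R$ contains the feasible set of (1.1) and is contained in that of the individual relaxation. The second inclusion is an equality if $n_w=1$. It is also an equality if $\sigma$ is injective and the HPs are regular with common discretization points.*

*Proof.* The map $p\mapsto(p,f^t(p))$ is affine in each coordinate. Splitting one coordinate at a time between its two bounds writes the image of any point of a box as a convex combination of the images of the vertices. Applied to $Q_t(C)$ for a cell $C\ni z$, this proves the first inclusion. It also shows that the convex hulls in (1.2) are generated by vertices. The second inclusion holds because (1.3) implies (1.2).

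If $n_w=1$, every box is $Q_1(C)$ for some cell $C$, so equality holds. In the regular case, let $(z,w)$ satisfy (1.2) and choose any cell $C\ni z$. The convex combination for $f_j$ uses only vertices of the smallest face of its box that contains $z_{I_j}$. That face is also a face of $C_{I_j}=Q_{\sigma(j)}(C)$. Since $\sigma$ is injective, (1.3) follows. ∎

**EXAMPLE 1.** *The second inclusion can be strict for two reasons.*

*(a) Let $f_1=f_2=z_1z_2$ share the one-box HP of $[0,2]^2$. At $z=(1,1)$, (1.2) allows $w=(0,2)$, whereas (1.3) forces $w_1=w_2$.*

*(b) Let $f_1=f_2=z_1z_2z_3$ on $[0,2]^3$. The HP for $f_1$ consists of $[0,1]\times[0,2]^2$ and the two halves of $[1,2]\times[0,2]^2$ cut at $z_2=1$. The HP for $f_2$ is its mirror image in the plane $z_1=1$. The point $z=(1,1,1)$ is the midpoint of $(1,0,2)$ and $(1,2,0)$, which are vertices of both uncut boxes. Hence (1.2) allows $w=(0,0)$. However, for every cell $C$, some $Q_t(C)$ is one of the halves. In that box, $z$ lies on the edge $\{1\}\times\{1\}\times[0,2]$, so (1.3) forces $w_t=1$.*

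To model (1.2) literally, it suffices to give each function its own copy of its HP and of $x$. Each resulting block is exact by the case $n_w=1$ of Proposition 2.3, and is ideal by Theorem 2.2(i).

*Remark* 2.4. Side constraints must be left out of Theorem 2.2(i). Split $\mathcal Z=[0,2]$ at $1$ and take $f_1(z)=z$. Then $x=y$ in the LP relaxation, which is a simplex. The side constraint $z\le1/2$ cuts the edge joining its extreme points with $z=0$ and $z=2$. This creates an extreme point with $x=(3/4,1/4)$.

## 3. MILP Formulations Over RHPs.

Throughout this section, the HPs are regular with common discretization points, so that $Q_t(C)=C_{J_t}$. We give short proofs of Theorem 2.2 and Proposition 2.4 of [5]. The modeled set is again $\mathcal R$.

### 3.1. A Locally Ideal MILP Formulation Over RHPs.

Formulation (IPPR1) of [5] replaces $h$ and $y$ with weights $\rho_{v,k,\mathrm{lb}}$ and $\rho_{v,k,\mathrm{ub}}$ on the endpoints of $\delta_{v,k}$, where $\rho_{v,0,\mathrm{ub}}=\rho_{v,D_v,\mathrm{lb}}=0$. Its constraints are (1.1b), (2.3a), (2.3f), and

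$$
\begin{aligned}
&\text{(3.1a)} && \sum_{p\in\bar{\mathcal Z}_t:\,p_v=d_{v,k}}\lambda^t_p=\rho_{v,k-1,\mathrm{ub}}+\rho_{v,k,\mathrm{lb}}, && \forall t\in[n_Q],\ v\in J_t,\ k\in[D_v],\\
&\text{(3.1b)} && \rho_{v,k,\mathrm{lb}}+\rho_{v,k,\mathrm{ub}}\le x_{v,k}, && \forall v\in[n],\ k\in[D_v-1],\\
&\text{(3.1c)} && \lambda\ge0,\quad\rho_v\in\Delta^{2D_v-2}, && \forall v\in[n].
\end{aligned}
$$

**THEOREM 3.1.** *For RHPs with common discretization points, (IPPR1) is locally ideal, projects onto $\mathcal R$, and has $O(n_A+n\,n_wN)$ variables and constraints.*

*Proof.* The size bound follows from $D_v\le N$. Summing over $k$ shows that, already in the LP relaxation, each $\lambda^t$ is a probability vector and (3.1b) holds with equality.

Let $n_Q=1$. List the entries of $\rho_v$ in the order $(1,\mathrm{lb}),(1,\mathrm{ub}),(2,\mathrm{lb}),\dots$. The right-hand sides of (3.1a) partition this list into intervals $B_{v,k}$. Apply Lemma 2.1 to $(\lambda^1,\rho)$, with $K_{p,v}:=B_{v,k}$ when $p_v=d_{v,k}$. Then (2.1) is equivalent to (3.1a). Indeed, the inequalities for $K=B_{v,k}$ add up to $1\le1$ and so are equalities. Conversely, adding (3.1a) over the $B_{v,k}\subseteq K$ gives (2.1). The remaining variables are linear functions of $(\lambda^1,\rho)$, and $x$ is binary whenever $\rho$ is. This proves local idealness.

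For any $n_Q$, if $x$ selects the cell $C$, then (3.1) confines $\lambda^t$ to $\operatorname{vert}C_{J_t}$, so (1.3) holds. Conversely, take weights $\lambda^t$ that realize (1.3). Their totals on the two endpoints of $\delta_{v,k_v}$ are determined by $z_v$, and so do not depend on $t$. Taking these totals as $\rho_{v,k_v,\mathrm{lb}}$ and $\rho_{v,k_v,\mathrm{ub}}$, with all other entries zero, satisfies (3.1). ∎

### 3.2. Linking Constraints.

Let $\mathcal S$ be the family of sets $S$ with $|S|\ge2$ that are contained in $J_t\cap J_{t'}$ for some $t\ne t'$. The *linking constraints* use new variables $\mu_S$ and read

$$
\mu_S=\sum_{p\in\bar{\mathcal Z}_t}\Big(\prod_{v\in S}p_v\Big)\lambda^t_p,\qquad\forall S\in\mathcal S,\ \forall t:\ S\subseteq J_t. \tag{3.2}
$$

These inclusions are printed as strict in [5, section 2.2], but the proof and example there use $S=J_t\cap J_{t'}$. We therefore allow equality. The argument below is the usual correspondence between distributions and moments on a cube; see [10].

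**PROPOSITION 3.2.** *For RHPs with common discretization points, (IPPR1) with (3.2) is a relaxation of (1.1). At each of its feasible solutions, with $x$ binary, $\lambda^t$ and $\lambda^{t'}$ have the same marginal on the coordinates in $S$ whenever $\emptyset\ne S\subseteq J_t\cap J_{t'}$.*

*Proof.* For validity, treat $\prod_{v\in S}z_v$ as an additional function on each HP with $S\subseteq J_t$, and apply Proposition 2.3 and Theorem 3.1.

Now let $t\neq t'$ and let $x$ select $C$. Both marginals are supported on $\operatorname{vert}C_S$. They give the same mean to $\prod_{v\in T}p_v$ for every $T\subseteq S$. This is trivial for $T=\emptyset$, follows from (2.3a) for $|T|=1$, and follows from (3.2) for $|T|\ge2$. On $\operatorname{vert}C_S$, the indicator of a vertex is a product of one affine function per coordinate, and hence a linear combination of these monomials. So the marginals agree. ∎

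## 4. Conclusion.

For one partition and no side constraints, the idealness of (IPPR2) follows from a single inequality: the interval constraints, integrated over the level sets of an objective, bound that objective below by its value at a binary point. The same lemma gives the corresponding result for (IPPR1). For any number of partitions in their respective settings, both formulations model the relaxation $\mathcal R$, which is at least as tight as the individual relaxation.
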